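# Worst-case noise amplification of the proximal MM method: a fourth-root threshold for group sparse square-root regression on Gaussian designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liang and Bi bound the error of a proximal majorization-minimization (MM) method by a multiple of the noise norm, assuming a very large regularization parameter $\lambda$ and a condition on the computed limit. For the square-root loss, we study how far $\lambda$ can be lowered when that condition is dropped. The design is an $n\times p$ Gaussian matrix with groups of fixed size $d$, where $p/n\to\infty$ and $\log p\le n^{1/5}$, and the initialization uses the same $\lambda$ as the later steps. The critical order is $\lambda_c=(n^{-1}\log(p/n))^{1/4}$. For $\lambda$ between $(1+\zeta)\sqrt{2n^{-1}\log p}$ and a small multiple of $\lambda_c$, some design-dependent noise vector is amplified by $(p/n)^{n/(25d^2)}$. This holds for SCAD, MCP and capped $\ell_1$ once the penalty threshold and the ridge and proximal parameters are small enough for the instance. For $16\lambda_c\le\lambda\le1/(4\sqrt r)$, the method with exact steps and no quadratic terms has error at most nine times the noise norm, for all signals with $r$ nonzero groups and all noise vectors. This upper bound holds at every threshold for capped $\ell_1$, and at all sufficiently small thresholds for the other penalties. Consequently, for $\lambda$ above the first level, such a uniform guarantee takes $n\asymp r^2\log(p/n)$ samples, although $O(r\log p)$ suffice for the initial point.

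**Index Terms.** Group sparsity, proximal MM method, square-root loss, noise amplification, lower bound.

## I. Introduction

The square-root Lasso can be tuned without knowing the noise level, and its error is bounded by a constant times the norm of an arbitrary noise vector. Concave penalties are used to remove its bias. We ask whether the reweighting steps that minimize these penalties keep the worst-case guarantee.

### A. Motivation

Consider observations $b=Ax^*+\varpi$, where $x^*\in\mathbb R^p$ consists of $m=p/d$ groups of size $d$, at most $r$ of them nonzero. Liang and Bi [1] replace the group zero-norm by a concave surrogate whose slope at the origin is of order $\lambda$ and which is constant beyond a threshold of order $1/\rho$. Their proximal MM method starts from a group Lasso estimate and solves a sequence of weighted group Lasso problems.

For a class of norm losses $\vartheta$, [1, Theorem 3] bounds the error of the limit by a multiple of $\vartheta(\varpi)$, using no distributional property of $\varpi$. Besides a restricted eigenvalue condition, it needs two strong hypotheses. First, $\lambda$ must exceed $4L_\vartheta\|A\|$, where $L_\vartheta$ is the Lipschitz constant of the loss. At this level the group Lasso returns zero for every $b$. Second, the limit must already be small outside the true support.

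We take the square-root loss and ask for which $\lambda$ the bound

$$\limsup_{k\to\infty}\|x^k-x^*\|\le C\|\varpi\|\tag{1}$$

holds for all group sparse $x^*$ and all $\varpi$, with no hypothesis on the iterates.

### B. Prior Arts and Contributions

The method of [1] extends those of [2], [3]. The square-root Lasso and its group version were introduced in [4], [5], with $\lambda$ of order $\sqrt{n^{-1}\log p}$ for bounded group size. Petersen and Jung [6] prove the analogue of (1) for the convex element-wise estimator under a robust null space property. Bounds on the support size of a single Lasso step appear in [7], [8], and Lemma 7(i) below uses their argument.

For reweighted methods [9], the guarantees we know tie the tuning or the signal strength to the noise level [10]–[12]. Failure examples for reweighted least squares on specially built matrices are given in [13]. The limiting iteration studied here resembles stagewise orthogonal matching pursuit [14].

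Gaussian matrices are known to contain exponentially ill-conditioned square submatrices [15], and Shmalo [16] determined the exponent in the proportional regime. This is the source of our amplification. Those results do not say whether an algorithm can be led to such a submatrix, and that question produces the threshold.

Our results, all for Gaussian designs under Assumption 1, are as follows.

1. Between the usual noise-rejecting level of $\lambda$ and $c_0\lambda_c$, the constant in (1) is at least $(p/n)^{n/(25d^2)}$, for large $\rho$ and small ridge and proximal parameters (Theorem 1).
2. For $16\lambda_c\le\lambda\le1/(4\sqrt r)$, exact steps without quadratic terms satisfy (1) with $C=9$. This holds for every $\rho$ with capped $\ell_1$, and for large $\rho$ with the other penalties (Theorem 2).
3. For $\lambda$ above the noise-rejecting level, the sample size needed for (1) is therefore of order $r^2\log(p/n)$ (Corollary 1).

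To our knowledge these results are new even for $d=1$.

### C. Organization and Notation

Section II collects auxiliary facts and Section III describes the method. Sections IV and V prove the lower and upper bounds. Section VI lists what remains open.

We write $x_j$ and $A_j$ for the blocks of group $j$, and $x_S$, $A_S$ for those of a set $S$ of groups. The set of nonzero groups of $x$ is $\operatorname{gs}(x)$. We put $\operatorname{cd}(S)=n-d|S|$ and let $P_S$ be the projector onto the orthogonal complement of the range of $A_S$. Norms are Euclidean or spectral. "With high probability" (w.h.p.) means with probability tending to one over $A$.

## II. Preliminaries

### A. Gaussian matrices

**Assumption 1.** The entries of $A$ are independent $\mathcal N(0,1/n)$. The group size $d$ is fixed, $n\to\infty$, $h:=\log(p/n)\to\infty$, and $\log p\le n^{1/5}$. The parameters $\lambda$ and $r\ge1$ are deterministic and may depend on $n$.

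This assumption is in force throughout. We write $\lambda_c=(h/n)^{1/4}$ and $N=n\lambda^2$. We use two standard facts about an $a\times a'$ standard Gaussian matrix $G$.

**(F1)** For $t>0$, the event $\|G\|\ge\sqrt a+\sqrt{a'}+t$ has probability at most $e^{-t^2/2}$. If $a\ge a'$, so does $\sigma_{\min}(G)\le\sqrt a-\sqrt{a'}-t$ [17, Theorem II.13].

**(F2)** If $a\ge a'$ and $G=ZR$ is the QR factorization with positive diagonal, the entries of $R$ are independent, with $R_{ii}^2\sim\chi^2_{a+1-i}$ and $R_{ij}\sim\mathcal N(0,1)$ for $i<j$ [18, Theorem 3.2.14].

**Lemma 1.** Let $m_0=\lfloor n/(100\log p)\rfloor$. W.h.p. the following hold.

- **(R1)** If $|S|\le m_0$, the singular values of $A_S$ lie in $[1/2,2]$.
- **(R2)** If $\operatorname{cd}(S)\ge1$, then $\sigma_{\min}(A_S)\ge n^{-1}\exp\big(-2nh/(d\operatorname{cd}(S))\big)$.

*Proof.* By (F1) with $t=\sqrt n/4$, (R1) fails with probability at most $2m^{m_0}e^{-n/32}\to0$.

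For (R2), $n$ times the squared distance from a column of $A_S$ to the span of the others is $\chi^2_{\operatorname{cd}(S)+1}$. For $\xi\le1$, this variable is at most $\xi^2$ with probability at most $\xi^{\operatorname{cd}(S)}$. Also, $\sigma_{\min}(A_S)$ is at least $n^{-1/2}$ times the least such distance. So a given $S$ fails with probability at most $ne^{-2nh/d}$. A union bound finishes the proof, because

$$\#\{S:\operatorname{cd}(S)\ge0\}\le(ep/n)^{n/d}=e^{n(h+1)/d}.\tag{2}$$

∎

The next lemma controls the dependence between the QR factorizations of overlapping submatrices.

**Lemma 2.** Let $G,G'$ be $n\times\ell$ matrices, $\ell<n$, whose $i$th columns coincide for $i\in I$, where $|I|\le2n/3$. Suppose all distinct columns are independent standard Gaussian vectors. Let $Y_i=R_{ii}^2$ and $Y_i'=(R'_{ii})^2$ come from their QR factorizations.

Then the pairs $(Y_i,Y_i')$ are independent, and $Y_i$ is independent of $Y_i'$ for $i\notin I$. If $i\in I$, $n+1-i\le H\le n/100$, and $J\subseteq[0,H]$ is an interval, then

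$$\mathbb P(Y_i\in J,\ Y_i'\in J)\le e^{CH^2/n}\,\mathbb P(Y_i\in J)^2$$

for an absolute constant $C$.

*Proof.* Fix $i$ and put $D=n+1-i$. Condition on the shared columns of index less than $i$. Their orthogonal complement $\mathcal H$ has dimension $n'\ge n/3$. Let $V,V'\subseteq\mathcal H$ be the orthogonal complements of the first $i-1$ columns of $G$ and $G'$.

Apply two arbitrary orthogonal maps fixing $\mathcal H^\perp$ pointwise, one to the earlier unshared columns of $G$ and one to those of $G'$. This preserves their joint law and all earlier pairs, and it rotates $V$ and $V'$ separately. So, given also the earlier pairs, $V$ and $V'$ are independent uniform $D$-dimensional subspaces of $\mathcal H$.

Now $Y_i,Y_i'$ are the squared lengths of the projections of the new columns onto $V,V'$. Their conditional law does not depend on the past, and they are independent if $i\notin I$. This proves the independence statements.

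Let $i\in I$, and let $W\sim\chi^2_{n'}$ be the squared length of the projection of the shared column onto $\mathcal H$. Given $W$, the variables $Y_i,Y_i'$ are independent with density $w\mapsto g_D(w)g_{n'-D}(W-w)/g_{n'}(W)$, where $g_D$ is the $\chi_D^2$ density. By Jensen's inequality,

$$\frac{\mathbb P(Y_i,Y_i'\in J)}{\mathbb P(Y_i\in J)^2}\le\sup_{w\in J}\mathcal I(w),\qquad \mathcal I(w):=\int_0^\infty\frac{g_{n'-D}(t)^2}{g_{n'}(t+w)}\,dt .$$

Put $a=n'/2-1$ and $\theta=w/(2a)$. The weighted AM–GM inequality gives $t+w\ge(t/(1-\theta))^{1-\theta}(2a)^\theta$. Hence

$$(t+w)^{-a}\le t^{-a+w/2}(2a)^{-w/2}e^{-w/2+w^2/(4a)}.$$

Inserting the densities and integrating, we obtain

$$\mathcal I(w)\le e^{w^2/(4a)}a^{-w/2}\,\frac{\Gamma(a+1)\,\Gamma(a+1-D+w/2)}{\Gamma(a+1-D/2)^2}.$$

For $|y|\le a/2$ we have $\log\Gamma(a+1+y)=\log\Gamma(a+1)+y\log a+O((y^2+|y|)/a)$. The multiples of $\log a$ cancel, which leaves $\log\mathcal I(w)\le CH^2/n$. ∎

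### B. Optimality conditions for partially penalized problems

For a set $T$ of groups, define

$$F_T(x)=\|Ax-b\|+\lambda\sum_{j\notin T}\|x_j\|.$$

This is a sum of norms of affine maps, so it attains its minimum. Suppose $\|u\|\le1$, $A_T^\top u=0$, and $\|A_j^\top u\|\le\lambda$ for all $j$. Then

$$F_T(x)-\langle u,b\rangle=\big[\|b-Ax\|-\langle u,b-Ax\rangle\big]+\sum_{j\notin T}\big[\lambda\|x_j\|-\langle A_j^\top u,x_j\rangle\big],\tag{3}$$

and every bracket is nonnegative.

By the subdifferential sum rule, $x$ minimizes $F_T$ exactly when some such $u$ makes all brackets vanish. We call this $u$ a *certificate*. It then makes the brackets vanish at every minimizer. Thus every minimizer satisfies $b-Ax=\|b-Ax\|u$ and is supported in $T\cup U(u)$, where

$$U(u)=\{j:\|A_j^\top u\|=\lambda\}.$$

**Lemma 3.** Almost surely, for all $b$ and $T$, the minimizer of $F_T$ is unique whenever it has a certificate $u$ with $\operatorname{cd}(T\cup U(u))\ge0$.

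*Proof.* Almost surely every $A_S$ with $\operatorname{cd}(S)\ge0$ is injective. Write $U=U(u)$, and suppose $x\ne x'$ are minimizers with residual norms $\sigma,\sigma'$. Then $A(x-x')=(\sigma'-\sigma)u\ne0$. So $\|u\|=1$ and $u=Ay$, where $y=(x-x')/(\sigma'-\sigma)$. It follows that $u=P_TA_Uy_U$, and $U$ is nonempty.

Put $s=A_U^\top u/\lambda$ and $\Sigma=A_U^\top P_TA_U\succ0$. Then $\Sigma^{-1}s=y_U/\lambda$, and each $y_j$ with $j\in U$ is parallel to $s_j$ by (3). Hence $s$ is a critical point of $s^\top\Sigma^{-1}s$ on a product of unit spheres. Its critical value is $\lambda^{-2}\|u\|^2=\lambda^{-2}$.

For fixed $A,T,U$, the critical values form a null set by Sard's theorem. Replacing $A$ by $tA$ multiplies them by $t^{-2}$. Integration in polar coordinates shows that $\lambda^{-2}$ is a critical value with probability zero. There are finitely many pairs $(T,U)$. ∎

## III. Proximal MM method and its limiting iteration

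A *weight function* is a nonincreasing map $v:[0,\infty)\to[0,1]$ with $v(0)=1$ and $v(t)=0$ for $t>1$. After multiplying $\lambda$ and $\rho$ by constants, all the weights $1-(\psi^*)'$ of [1] have this form, including those of SCAD and MCP. Capped $\ell_1$ corresponds to the indicator of $[0,1]$. For SCAD and capped $\ell_1$, $v=1$ near zero.

**Definition 1.** Let $x^{-2}=x^{-1}=0$. An *$\varepsilon$-run* is a sequence in which $x^k$, for $k\ge0$, minimizes

$$\|Ax-b\|+\lambda\sum_jv(\rho\|x_j^{k-1}\|)\|x_j\|+\frac{\mu_k}2\|x\|^2+\frac12\|x-x^{k-1}\|_{Q_k}^2-\langle\delta^k,x\rangle,$$

where $0\le\mu_k\le\varepsilon$, $0\preceq Q_k\preceq\varepsilon I$, and $\|\delta^k\|\le\varepsilon\|x^{k-1}-x^{k-2}\|$. A $0$-run is called *exact*.

This covers Algorithm 1 of [1] for the unconstrained square-root loss with identity structure map, when its initial problem is solved exactly with parameter $\lambda$. The factor $n^{-1/2}$ in that loss is absorbed into $A$ and $b$. When $\rho$ varies, we keep $\lambda$ fixed.

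For $\tau\ge0$, consider the iteration

$$T_{-1}=\emptyset,\qquad x^k\in\arg\min F_{T_{k-1}},\qquad T_k=\{j:\|x_j^k\|>\tau\}.\tag{4}$$

For $\tau=1/\rho$ this is an exact run for capped $\ell_1$. For $\tau=0$ we call it the *support iteration*. Its step $k$ is *strict* if $T_{k-1}\subseteq T_k$, the residual is nonzero, and the certificate satisfies $\|A_j^\top u^k\|<\lambda$ for $j\notin T_k$.

**Lemma 4.** Suppose each step of the support iteration has a unique minimizer $\hat x^k$. There is $\rho_0$ such that, for every weight function and every $\rho\ge\rho_0$:

1. The exact run equals $(\hat x^k)$.
2. If $v=1$ near zero, then for each $\eta>0$ there is $\varepsilon>0$ such that every $\varepsilon$-run satisfies $\sup_k\|x^k-\hat x^k\|\le\eta$.
3. If all steps are strict, the conclusion of part 2 holds for every $v$, with $\varepsilon$ independent of $v$ and $\rho$.

*Proof.* There are finitely many functions $F_T$, so $\hat x^k$ takes finitely many values. Let $\omega$ be the least norm of a nonzero block among them, or $1$ if there is none. Put $\rho_0=3/\omega$. Part 1 follows by induction.

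For the other parts, we may decrease $\eta$ so that $\eta\le\omega/2$. Suppose that the earlier iterates are within $\eta$ of their counterparts, and that the weights at step $k$ are $0$ on $T_{k-1}$ and $1$ elsewhere. The objective is then $F_{T_{k-1}}$ plus a convex quadratic. The gradient of that quadratic is $O(\varepsilon)$ on the ball of radius $\eta$ about $\hat x^k$, uniformly in $k$. On the boundary of the ball, $F_{T_{k-1}}$ exceeds its minimum by a positive margin, also uniformly in $k$. For small $\varepsilon$, convexity places $x^k$ in the ball. So the next weights vanish on $T_k$.

It remains to see that they equal $1$ outside $T_k$. In part 2, take $\eta$ so small that $v(\rho\eta)=1$. In part 3, take $\eta$ so small that, on the balls, the residual is nonzero and $\|A_j^\top(b-Ax)\|/\|b-Ax\|$ is bounded away from $\lambda$ for $j\notin T_k$. For small $\varepsilon$, optimality then forces $x_j^k=0$ for those $j$. ∎

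## IV. Statistical error lower bound

We first give a deterministic condition under which the noise can dictate the order in which groups are selected. We then find an order that meets this condition and ends at a nearly singular submatrix.

### A. Steering the iteration

**Lemma 5.** Let $U_0,\dots,U_K$, with $K\ge1$, be disjoint nonempty sets of groups. Put $T_k=U_0\cup\dots\cup U_k$ and $P_k=P_{T_k}$, with $P_{-1}=I$, and suppose $A_{T_K}$ is injective. Let $s^k\in\mathbb R^p$ have unit blocks on $U_k$ and vanish elsewhere. Suppose that $\beta\in(0,1/2)$, vectors $w^k\in\operatorname{range}A_{T_k}$, and a unit vector $f\perp\operatorname{range}A_{T_K}$ satisfy:

- **(a)** $A_j^\top w^k=\lambda s_j^k$ for $j\in T_k$;
- **(b)** $\|w^k\|^2=1-\beta_k^2$ with $1/n\le\beta_k\le\beta$;
- **(c)** $\|A_j^\top w^k\|<(1-2\beta)\lambda$ for $j\notin T_k$, and $\|A_j^\top f\|<\lambda$ for all $j$.

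Let each $x_j^*$ be a nonnegative multiple of $s_j^0$. Then there is $\varpi$ with $1\le\|\varpi\|\le(2n)^{K+1}$ for which the support iteration has unique minimizers, strict steps, and supports $T_0,\dots,T_K,T_K,\dots$. From step $K+1$ on, it equals a vector $\bar x$ satisfying

$$P_{K-1}A(\bar x-t_Ks^K)=w^K/\beta_K\quad\text{for some }t_K>0.\tag{5}$$

*Proof.* Set $y^{K+1}=u^{K+1}=f$, $\sigma_{K+1}=1$ and $T_{K+1}=T_K$. For $k=K,\dots,0$, define

$$\sigma_k=\frac{\|y^{k+1}\|}{\beta_k},\qquad u^k=w^k+\frac{y^{k+1}}{\sigma_k},\qquad y^k=t_kP_{k-1}As^k+\sigma_ku^k,$$

where $t_k>0$ is chosen below. By downward induction, $P_{k-1}y^k=y^k$, $P_ky^k=y^{k+1}$ and $\|u^k\|=1$.

Suppose $\max_j\|A_j^\top y^{k+1}\|\le2\lambda\|y^{k+1}\|$, as is true for $k=K$. Then (a)–(c) give

$$A_j^\top u^k=\lambda s_j^k\quad(j\in T_k),\qquad\|A_j^\top u^k\|<\lambda\quad(j\notin T_k).\tag{6}$$

Every sufficiently small $t_k$ therefore gives $\max_j\|A_j^\top y^k\|\le2\lambda\|y^k\|$, which continues the induction. It also gives $\|y^k\|\le2\sigma_k\le2n\|y^{k+1}\|$.

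Take $\varpi=y^0$, whose norm lies in the stated range. For each $l\le K+1$, the vector $b-\sigma_lu^l$ lies in the range of $A_{T_l}$. Let $\hat x^l$ be the unique vector supported in $T_l$ with $b-A\hat x^l=\sigma_lu^l$. For $k\le\min(l,K)$,

$$P_{k-1}A(\hat x^l-x^*-t_ks^k)=\sigma_ku^k-\sigma_lu^l.\tag{7}$$

By injectivity, (7) determines the blocks of $\hat x^l$ outside $T_{k-1}$. For $l=k$ it gives $\hat x_j^k=x_j^*+t_ks_j^k$ on $U_k$, a positive multiple of $s_j^k$. For $l>k$ it gives $\hat x_j^l=t_ks_j^k+c_j^l$ on $U_k$, where $c_j^l$ does not depend on $t_0,\dots,t_k$. Avoiding finitely many values when choosing $t_k$ makes all these blocks nonzero. Thus $\operatorname{gs}(\hat x^l)=T_l$.

By (6) and (c), $u^l$ certifies that $\hat x^l$ minimizes $F_{T_{l-1}}$, and the step is strict. Any other minimizer is supported in $T_l$ and has residual $\sigma u^l$ for some $\sigma$. Applying $P_{T_l}$ gives $\sigma=\sigma_l$, and injectivity gives uniqueness. Finally, (5) is (7) with $k=K$ and $l=K+1$. ∎

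### B. A steerable order that ends near a singular matrix

Fix $\zeta>0$, and suppose

$$(1+\zeta)\sqrt{2n^{-1}\log p}\le\lambda\le c_0\lambda_c,\qquad|\operatorname{gs}(x^*)|\le\frac1{2\lambda^2},\tag{8}$$

where $x^*$ is deterministic and $c_0\le1$ is chosen below. Then $N\to\infty$, $N^2\le c_0^4nh$ and $N\le n^{3/5}$. Fix $\beta\in(0,1/4)$ with $(1-3\beta)(1+\zeta)>1$. In this subsection, $C$ denotes constants depending only on $\zeta$.

*Batch sizes.* We divide $L=\lfloor(n-1)/d\rfloor$ positions into consecutive batches of sizes $q_0,\dots,q_K$. Put

$$\ell=dL,\qquad D^*=8N/\beta^2,\qquad D_{-1}=n+1,\qquad D_k=D_{k-1}-dq_k.$$

While $D_{k-1}>D^*$, take $q_k=\lfloor(1-\beta^2/2)D_{k-1}/N\rfloor$. These are the *bulk* batches. The number of remaining positions is at most $D^*/d$ and tends to infinity. Divide them into singletons followed by one final pair. These are the *tail* batches.

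In the bulk, $D_k\le(1-1/(2N))D_{k-1}$, so $K=O(N\log n)$. Also $2\le D_K\le d+1$, and $q_0\ge1/(2\lambda^2)$ for large $n$.

*Schedules.* A *schedule* assigns distinct groups to the positions, beginning with $\operatorname{gs}(x^*)$ in a fixed order. Its batches are the sets $U_k$. For $j\in U_k$, let $s_j^k=x_j^*/\|x_j^*\|$ if $x_j^*\ne0$, and let $s_j^k$ be the first coordinate vector otherwise. Choose orthogonal matrices $O_k$, the same for all schedules, with last column $s^k_{U_k}/\sqrt{q_k}$.

Form the QR factorization of the standard Gaussian matrix

$$\sqrt n\,[A_{U_0}O_0,\dots,A_{U_K}O_K]=ZR.$$

The last column of batch $k$ has index $i_k=n+1-D_k$. Let $z^k$ be that column of $Z$, and put

$$X_k=R_{i_ki_k}^2\sim\chi^2_{D_k},\qquad w^k=\sqrt{q_kN/X_k}\;z^k.$$

Since $z^k$ is orthogonal to all earlier columns and $A_{U_k}^\top z^k=\sqrt{X_k/(nq_k)}\,s^k_{U_k}$, condition (a) of Lemma 5 holds. Let $f$ be a unit vector orthogonal to the range of $A_{T_K}$, chosen as a function of that matrix.

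*Two events.* Put $\xi=\exp(-nh/(8d(d+2)))$. The rare event $\mathcal E$ requires

$$X_k\in[q_kN+1,\,q_kN+2]\ \text{ for all tail batches},\qquad R_{\ell-1,\ell-1}\le\xi.$$

The index $\ell-1$ is not one of the $i_k$, because the last batch is a pair. The typical event $\mathcal G$ requires:

- $|X_k/D_{k-1}-1|\le\beta^2/8$ for all bulk batches;
- $\|A_j^\top z^k\|<(1-2\beta)\lambda$ for all $k$ and $j\notin T_k$, and $\|A_j^\top f\|<\lambda$ for all $j$;
- $|R_{\ell-1,\ell}|\ge1/n$.

**Lemma 6.** If $c_0=c_0(\zeta)$ is small enough, then w.h.p. some schedule satisfies both $\mathcal E$ and $\mathcal G$.

*Proof. Step 1: one schedule.* By (F2), and by the independence of the groups outside the schedule, $\mathcal G$ is independent of $\mathcal E$.

The bulk values $D_k$ are distinct integers above $D^*/2$, and $D_k/D_{k-1}\ge1-d/N$. So by (F1), the first requirement of $\mathcal G$ fails with probability at most $\sum_{D\ge D^*/2}2e^{-D/C}=o(1)$. Each nonzero vector in the second requirement is $\mathcal N(0,I_d/n)$. That requirement therefore fails with probability at most $m(K+2)e^{-(1-3\beta)^2N/2}$. This is $o(1)$ by (8) and $K=O(N^2)$. The third fails with probability $O(1/n)$. Hence $\mathbb P(\mathcal G\mid\mathcal E)=1-o(1)$.

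For $2\le D\le D^*$ and $N\le w\le3N$, the inequality $\Gamma(D/2)\le(D/2)^{D/2-1}$ gives

$$g_D(w)\ge\tfrac12(w/D)^{D/2-1}e^{-w/2}\ge e^{-CN}.$$

Moreover, $R_{\ell-1,\ell-1}^2$ has at most $d+2$ degrees of freedom. So, with a constant $c_d>0$, for small $c_0$ and large $n$,

$$\pi:=\mathbb P(\mathcal E)\ge c_d\,\xi^{d+2}e^{-CN^2/d}\ge e^{-nh/(4d)}.\tag{9}$$

*Step 2: a family of schedules.* Give each bulk position not occupied by $\operatorname{gs}(x^*)$ its own pool of $M=\lfloor p/(4n)\rfloor$ groups. Give each tail batch its own pool of $M'=\lfloor p/(4D^*)\rfloor$ disjoint candidates, each a group or an ordered pair as appropriate. These pools use at most $m/2$ groups, so they can be taken disjoint from each other and from $\operatorname{gs}(x^*)$. Consider all schedules obtained by one choice from each pool, and let $\Xi$ be the number that satisfy $\mathcal E$.

*Step 3: the second moment.* Draw two schedules independently and uniformly from the family. They make the same choice in at least $L/2$ bulk pools with probability at most

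$$2^LM^{-L/2}=e^{-(1/2-o(1))nh/d}=o(\pi).$$

Such pairs contribute $o(1)$ to $\mathbb E\Xi^2/(\mathbb E\Xi)^2$.

Every other pair shares at most $\ell/2+o(n)\le2n/3$ columns, and shared columns occupy equal positions. Apply Lemma 2 with $H=D^*$ to the unrotated bulk columns followed by the rotated tail columns. This is legitimate because the tail diagonal entries of $R$ depend on the bulk only through its span.

If the two schedules share $t$ tail batches, both satisfy $\mathcal E$ with probability at most $\pi^2\Lambda^t$. Here $\Lambda=e^{CN^2/n}$, which is at most $e^{h/2}$ for small $c_0$. Each tail batch is shared independently with probability $1/M'$. Therefore

$$\frac{\mathbb E\Xi^2}{(\mathbb E\Xi)^2}\le o(1)+\Big(1+\frac\Lambda{M'}\Big)^{D^*}\le o(1)+\exp(Che^{-h/2})=1+o(1).$$

By Chebyshev's inequality, $\Xi\ge\mathbb E\Xi/2$ w.h.p. By Step 1 and Markov's inequality, w.h.p. at most $\mathbb E\Xi/4$ schedules satisfy $\mathcal E$ and violate $\mathcal G$. ∎

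**Theorem 1.** Under Assumption 1, for each $\zeta>0$ there is $c_0>0$, independent of $d$, with the following property. Let $\lambda$ and a deterministic $x^*$ satisfy (8); the choice $x^*=0$ is allowed. Then w.h.p. there exist $\varpi\ne0$ and $\rho_0,\varepsilon_0>0$ such that, for every weight function, every $\rho\ge\rho_0$ and every $\varepsilon_0$-run,

$$\liminf_{k\to\infty}\|x^k-x^*\|>(p/n)^{n/(25d^2)}\,\|\varpi\|.\tag{10}$$

*Proof.* Take a schedule from Lemma 6. We have $\beta_k^2=1-q_kN/X_k$. In the bulk, $q_kN/D_{k-1}\in[1-5\beta^2/8,\,1-\beta^2/2]$, so $\mathcal G$ gives $\beta_k^2\in[3\beta^2/8,\beta^2]$. In the tail, $\mathcal E$ gives $\beta_k^2\in[1/(2N+2),\,2/N]$. Thus condition (b) of Lemma 5 holds for large $n$, and (c) follows from $\mathcal G$.

Let $\varpi$ and $\bar x$ be given by that lemma. Let $R_K$ be the last $2d\times2d$ diagonal block of $R$, and put $y=O_K^\top(\bar x-t_Ks^K)_{U_K}$. Equation (5) becomes

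$$R_Ky=\sqrt n\,\alpha\,e_{2d},\qquad\alpha=\|w^K\|/\beta_K\ge1.$$

Since $R_{\ell\ell}^2\le2N+2\le n$, back substitution gives

$$|y_{2d-1}|=\frac{\sqrt n\,\alpha\,|R_{\ell-1,\ell}|}{R_{\ell-1,\ell-1}R_{\ell\ell}}\ge\frac1{n\xi}.$$

The term $t_Ks^K$ affects only the last coordinate of $y$, and $x^*$ vanishes on $U_K$. Hence $\|\bar x-x^*\|\ge1/(n\xi)$.

On the other hand, $\log\|\varpi\|=O(N\log^2n)=o(n)$. Since $8d(d+2)\le24d^2$, the error $\|\bar x-x^*\|$ is at least twice the right side of (10) for large $n$. Part 3 of Lemma 4 finishes the proof. ∎

**Remark 1.** The numbers $\rho_0$ and $\varepsilon_0$ depend on the instance. However, an $\varepsilon$-run for $(\theta b,\rho)$ is $\theta$ times a $\theta\varepsilon$-run for $(b,\theta\rho)$. With $x^*=0$, this has two consequences. Scaling the noise down gives (10) for any prescribed ridge and proximal parameters and all large $\rho$. Scaling it up gives (10) for exact runs at any prescribed $\rho$.

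## V. Statistical error bound above the threshold

We study (4) for arbitrary $\tau\ge0$. Let $u^k$ be a certificate at step $k$, and write

$$\sigma_k=\|b-Ax^k\|,\qquad E_k=T_k\setminus T_{k-1},\qquad B=4/\lambda^2,$$

$$\Theta_k=\sigma_k+\lambda\sum_j\min(\|x_j^k\|,\tau).$$

### A. The cost of selecting new groups

In this subsection we assume (R1), $|\operatorname{gs}(x^*)|\le r$, $\lambda\le1/(4\sqrt r)$ and $B\le m_0/8$.

**Lemma 7.** For every $k\ge0$:

(i) $|U(u^k)|\le B$. In particular, $|\operatorname{gs}(x^k)\setminus T_{k-1}|\le B$.

(ii) If $|T_{k-1}|\le m_0/2$, then $\|x^k-x^*\|\le8\|\varpi\|$ and $\sigma_k\le3\|\varpi\|$.

*Proof.* (i) A set $S\subseteq U(u^k)$ with $|S|\le m_0$ satisfies $\lambda^2|S|=\|A_S^\top u^k\|^2\le4$. Since $B<m_0$, the claim follows.

(ii) Put $\Delta=x^k-x^*$. The inequality $F_{T_{k-1}}(x^k)\le F_{T_{k-1}}(x^*)$ gives

$$\sigma_k\le\|\varpi\|+\lambda\sqrt r\|\Delta\|\le\|\varpi\|+\|\Delta\|/4.$$

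The vector $\Delta$ has at most $m_0/2+B+r\le m_0$ nonzero groups. So (R1) gives $\|\Delta\|\le2(\sigma_k+\|\varpi\|)$. Combining the two inequalities proves both bounds. ∎

**Lemma 8.** The following hold.

(i) $\Theta_k-\Theta_{k+1}\ge\lambda^2|E_k|\sigma_k/8$.

(ii) If $|T_l|\ge4B$, then $\Theta_l\le6\|\varpi\|\exp(-\lambda^2|T_l|/64)$.

(iii) Let $0\le l\le k$, and suppose $|T_i|\le t$ for all $i<k$. If $\sigma_{\min}(A_S)\ge1/\kappa$ whenever $|S|\le t+2B$, then $\|x^k-x^l\|\le5B\kappa\,\Theta_l$.

*Proof.* (i) We have $\Theta_k=F_{T_k}(x^k)+\lambda\tau|T_k|$ and $\Theta_{k+1}\le F_{T_k}(x^{k+1})+\lambda\tau|T_k|$. Applying (3) with $u^{k+1}$ gives

$$\Theta_k-\Theta_{k+1}\ge\sigma_k(1-\langle u^{k+1},u^k\rangle)\ge\tfrac12\sigma_k\|u^k-u^{k+1}\|^2.$$

For $j\in E_k$ we have $\|A_j^\top u^k\|=\lambda$ and $A_j^\top u^{k+1}=0$. Thus (R1) gives $\lambda^2|E_k|\le4\|u^k-u^{k+1}\|^2$.

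(ii) Put $t=|T_l|$, and let $k'$ be the first index with $|T_{k'}|\ge t/4$. For $k\le k'$, Lemma 7 gives $|\operatorname{gs}(x^k)|\le t/4+B\le t/2$. In particular $k'<l$. For these $k$,

$$\Theta_k\le\sigma_k+\lambda\tau t/2\le\sigma_k+\Theta_l/2\le\sigma_k+\Theta_k/2.$$

So $\Theta_k\le2\sigma_k$, and (i) gives $\Theta_{k+1}\le\Theta_k\exp(-\lambda^2|E_k|/16)$. Now use $\sum_{k\le k'}|E_k|\ge t/4$ and $\Theta_0\le2\sigma_0\le6\|\varpi\|$.

(iii) List in increasing order the index $l$, the indices $i\in(l,k)$ with $E_i\ne\emptyset$, and the index $k$. For consecutive members $i<i'$ of the list, $T_{i'-1}\subseteq T_i\subseteq\operatorname{gs}(x^i)$. So $x^{i'}-x^i$ has at most $t+2B$ nonzero groups, and

$$\|x^{i'}-x^i\|\le\kappa(\sigma_i+\sigma_{i'}).$$

By (i), the sum of $\sigma_i$ over the interior members is at most $8\Theta_l/\lambda^2=2B\Theta_l$. Also $\sigma_l,\sigma_k\le\Theta_l$. The total displacement is at most $\kappa(2+4B)\Theta_l\le5B\kappa\,\Theta_l$. ∎

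### B. A barrier that keeps the selected submatrix tall

**Lemma 9.** Let $16\lambda_c\le\lambda\le1/(4\sqrt r)$ and $D=N/32$. W.h.p., for all $b$ and all $\tau\ge0$, every sequence (4) satisfies $\operatorname{cd}(T_k)\ge D$ for all $k$.

*Proof.* Here $N^2\ge2^{16}nh$. Consequently $dB=4dn/N=o(N)$, $B=o(m_0)$ and $\log m=o(N)$. We work on (R1), so Lemma 7(i), whose proof does not involve $x^*$, applies to every $b$.

Fix $S$ with $0\le\operatorname{cd}(S)\le4D$. Given $A_S$, the events $\|P_SA_j\|\ge\lambda$ for $j\notin S$ are independent. By (F1) with $t=\sqrt N/2$, each has probability at most $e^{-N/8}$. More than $D/d$ of them occur with probability at most

$$(me^{-N/8})^{D/d}\le e^{-N^2/(512d)}\le e^{-128nh/d}.$$

By (2), w.h.p.

$$\#\{j:\|P_SA_j\|\ge\lambda\}\le D/d\quad\text{whenever }0\le\operatorname{cd}(S)\le4D.\tag{11}$$

Consider a maximal interval of indices on which $\operatorname{cd}(T_k)<3D$, and let $k_0$ be its first index. Then $\operatorname{cd}(T_{k_0})\ge3D-dB\ge2D$. Put $I_k=T_{k_0}\cap\dots\cap T_k$. We claim that $|T_k\setminus I_k|\le D/d$ throughout the interval.

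This is clear at $k_0$. If it holds at $k-1$, then

$$0\le\operatorname{cd}(I_{k-1})\le\operatorname{cd}(T_{k-1})+D<4D.$$

Each $j\in T_k\setminus I_k$ belongs to some $E_i$ with $k_0<i\le k$. Since $I_{k-1}\subseteq T_{i-1}$, we have $P_{I_{k-1}}u^i=u^i$. Therefore $\|P_{I_{k-1}}A_j\|\ge\|A_j^\top u^i\|=\lambda$, and (11) proves the claim at $k$.

It follows that $\operatorname{cd}(T_k)\ge\operatorname{cd}(I_k)-D\ge\operatorname{cd}(T_{k_0})-D\ge D$. ∎

**Theorem 2.** Under Assumption 1, let $16\lambda_c\le\lambda\le1/(4\sqrt r)$. W.h.p. the following hold simultaneously for all $x^*$ with at most $r$ nonzero groups and all $\varpi\in\mathbb R^n$.

(i) For capped $\ell_1$ and every $\rho>0$, every exact run satisfies $\sup_{k\ge0}\|x^k-x^*\|\le9\|\varpi\|$.

(ii) There is $\rho_0=\rho_0(A,b,\lambda)$ such that the same bound holds for exact runs with every weight function and every $\rho\ge\rho_0$.

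(iii) If $v=1$ near zero, $\rho\ge\rho_0$ and $\varpi\ne0$, there is $\varepsilon>0$, depending on these data, such that every $\varepsilon$-run satisfies $\sup_{k\ge0}\|x^k-x^*\|\le10\|\varpi\|$.

*Proof.* Work on the events of Lemmas 1, 3 and 9. We prove the bound in (i) for (4) with any $\tau\ge0$. Let $l_1\le l_2$ be the first indices at which $|T_k|$ exceeds $m_0/2$ and $n/(2d)$, respectively. Either may be infinite.

For $k\le l_1$, Lemma 7 bounds the error by $8\|\varpi\|$.

For $l_1\le k\le l_2$, apply Lemma 8(iii) with $t=n/(2d)$. The relevant sets have $\operatorname{cd}(S)\ge n/4$, so (R2) allows $\kappa=ne^{8h}\le p^9$. By Lemma 8(ii),

$$\|x^k-x^{l_1}\|\le30Bp^9e^{-\lambda^2m_0/128}\|\varpi\|=o(1)\|\varpi\|.$$

The last step uses $\lambda^2m_0\ge\sqrt n/\log p\gg\log p$.

For $k\ge l_2$, Lemma 9 allows $t=(n-D)/d$. The relevant sets have $\operatorname{cd}(S)\ge D-2dB\ge N/64$. So (R2) allows

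$$\kappa=n\exp\Big(\frac{128nh}{dN}\Big)\le ne^{N/(512d)}.$$

Hence

$$\|x^k-x^{l_2}\|\le30Bn\,e^{N/(512d)-N/(128d)}\|\varpi\|=o(1)\|\varpi\|.$$

Both $o(1)$ terms are independent of $x^*$, $\varpi$, $\tau$ and $k$. This proves (i), and the same bound for the support iteration.

Along the support iteration, $\operatorname{cd}(T_{k-1}\cup U(u^k))\ge D-dB>0$. Its minimizers are therefore unique by Lemma 3, and Lemma 4 gives (ii) and (iii). ∎

**Corollary 1.** Under Assumption 1, fix $\zeta>0$, let $r\le m$, and consider exact runs.

(i) If $n\ge2^{24}r^2h$, the conclusions of Theorem 2 hold with $\lambda=1/(4\sqrt r)$.

(ii) If $n\le c_0^4r^2h/16$ and $\lambda\ge(1+\zeta)\sqrt{2n^{-1}\log p}$, then w.h.p. some $x^*$ with at most $r$ nonzero groups and some $\varpi$ satisfy (10), for every weight function and all large $\rho$. Rescaling the pair covers any prescribed $\rho$.

*Proof.* Part (i) is immediate. In (ii), if $\lambda\le c_0\lambda_c$, use Theorem 1 with $x^*=0$.

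Otherwise put $\lambda'=c_0\lambda_c<\lambda$ and $r'=\lceil4/\lambda'^2\rceil$. Then $r'\le r$ and $r'\le m_0$. Fix a set $S$ of $r'$ groups and a vector $s$ with unit blocks on $S$. Take $\varpi=0$ and let $x^*$ be supported on $S$, with $x_S^*=(A_S^\top A_S)^{-1}s$.

By (R1), $\|b\|^2\ge r'/4$. So $u=b/\|b\|$ satisfies $\|A_j^\top u\|\le2/\sqrt{r'}\le\lambda'$ on $S$. Outside $S$, the bound $\|A_j^\top u\|\le\lambda'$ holds w.h.p. by independence and (F1), since $n\lambda'^2\gg\log p$. By (3), zero is the unique minimizer of $F_\emptyset$. Every iterate is therefore zero, while $x^*\ne0$ and $\varpi=0$. ∎

**Remark 2.** With $\lambda=1/(4\sqrt r)$, the condition $B\le m_0/8$ holds once $n\ge Cr\log p$ for an absolute constant $C$. Lemma 7 then gives $\|x^0-x^*\|\le8\|\varpi\|$ for all signals and noise vectors. The quadratic sample size is thus caused by the reweighting.

**Remark 3.** Under the assumptions of Section V-A, Lemma 8(ii) and $\Theta_k\ge\lambda|T_k|/\rho$ show that exact capped $\ell_1$ runs satisfy

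$$|T_k|\le\lambda^{-2}\max\{16,\ 64\log(\lambda\rho\|\varpi\|)\}.$$

By Lemma 7, their error can exceed $8\|\varpi\|$ only if $\lambda\rho\|\varpi\|>e^{\lambda^2m_0/128}$. So in this case the failure requires noise far above the threshold $1/\rho$. Theorem 1 concerns tuning without knowledge of the noise level, and it does not conflict with guarantees for calibrated thresholds or for noise independent of $A$.

## VI. Conclusions and Prospects

For the square-root loss on Gaussian designs satisfying Assumption 1, exact runs at large $\rho$ obey a uniform error bound, with no hypothesis on their limit, for $\lambda$ from $1/(4\sqrt r)$ down to the order $(n^{-1}\log(p/n))^{1/4}$. Between that order and the usual noise-rejecting level, the worst-case constant is exponentially large. The threshold balances two quantities. The choice of a support supplies entropy of order $nh/d$, while steering the last groups into it has probability $\exp(-\Theta(n^2\lambda^4/d))$.

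We have not proved the upper bound for SCAD or MCP uniformly in $\rho$, or for ridge and proximal parameters fixed independently of the data. The $\ell_1$ loss, growing group sizes, values of $\lambda$ below the range (8), and a separate initialization parameter are also outside our results. Finally, Lemma 6 is nonconstructive, and we do not know whether a bad noise vector can be found efficiently.
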